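# A Square Root Law for Certifying Binary Axially Symmetric Objects from Exact Parallel Radiographs

Claude

*Autonomous unpublished manuscript*

A binary object can be reconstructed from one radiograph if it is assumed to be axially symmetric. We ask how many radiographs make this assumption unnecessary, for objects with $M$ radial pixels. We prove that exact parallel-beam radiographs perpendicular to the axis, in any directions with angular gaps at most $1/(30\sqrt M)$, distinguish every such object from all densities with values in $[0,1]$, symmetric or not. For equally spaced directions we find the worst-case number of views within a factor two. No choice of directions in space improves the order $\sqrt M$ by more than a logarithm. For unblurred plane slices with rings of thickness at least one, we also prove Hölder stability with constant $e^{CM}$. With $n$ equally spaced views, $\sqrt M\le n\le cM$, the constant must be at least $e^{cM^2/n^2}$.

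*Keywords:* Tomography, axial symmetry, convex relaxation, sets of uniqueness, ridge functions

## 1. Introduction

This work starts from the experiment considered by Bergounioux and Haddou [3]. A homogeneous material with holes is deformed by a shock, and its interior has to be recovered from a flash radiograph. The unknown is the indicator function of a set $E\subset\mathbb R^3$. Since $E$ is assumed to be axially symmetric, a single radiograph determines it through the Abel transform. After discretization, $E$ is a binary array with $M$ pixels in the radial direction.

This problem has been treated by level sets [1], by penalization [2] and by relaxation of the binary constraint [3]. Stability in the space of functions of bounded variation is studied in [15]. All these works take the symmetry for granted. Yet a shock may destroy it, and one radiograph cannot rule this out: matter can be moved along the rays without changing the data. So suppose that several radiographs are taken, and that they all agree with the same symmetric binary object.

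- How many are needed to conclude that this object is the true one?
- How sensitive is the conclusion to errors in the data?

For general densities no finite number is enough [14]. The usual sampling rule for resolving $M$ radial pixels asks for a number of views proportional to $M$ [5].

Binary objects behave better. A set is determined among all densities with values in $[0,1]$ if it is *additive*, that is, if it is described by the sign of a sum of functions that are constant along the rays [6, 11]; see also [7]. Polynomials are such sums [12]. If a slice of the object has interfaces at radii $\rho_1,\dots,\rho_k$, the polynomial $\prod_i(|x|^2-\rho_i^2)$ shows that $k+1$ equally spaced views suffice. For an arbitrary array this gives $M+1$ views, and we know of no earlier bound of smaller order.

Four suitable views determine a plane convex body, but this result concerns convex competitors only [8]. Random projections detect the mirror symmetries of a fixed distribution [4], whereas here one set of directions must exclude all competitors at once.

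We show that the right exponent is $1/2$. For exact parallel-beam data perpendicular to the axis, any directions with gaps at most $1/(30\sqrt M)$ suffice (Theorem 3.1). The convex problem with the sole constraint $0\le u\le1$ then returns the object, without symmetry constraint, total variation term or penalty. For equally spaced directions, the threshold lies asymptotically between $\pi\sqrt{M/2}$ and $\pi\sqrt{2M}$ (Theorem 4.1). At the size $M=256$ used in [3], 72 views always suffice and 35 do not. Arbitrary directions can gain at most a factor of order $\log M$ (Theorem 4.2).

The saving costs stability. With equally spaced views, a stability constant polynomial in $M$ requires at least a constant times $M/\sqrt{\log M}$ views, and $CM$ views provide one (Theorem 5.1).

The main tool is an exact localization of $|x|^2-1$ that uses only three neighbouring views (Lemma 3.3). It lets the same views serve for every interface, whereas the polynomial above needs a new view for each one.

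Section 2 formulates the problem. Section 3 proves uniqueness and stability. Section 4 bounds the number of radiographs from both sides, and Section 5 deals with noise.

## 2. The problem with several radiographs

Throughout, $M\ge1$ is an integer. The letters $c,C$ denote positive absolute constants that may change from line to line. Functions equal almost everywhere are identified.

### 2.1. The discrete objects

A *density* is an integrable function $u:\mathbb R^d\to[0,1]$, with $d=2$ or $3$. Its radiograph in the unit direction $v$ is
$$X_vu(y)=\int_{\mathbb R}u(y+sv)\,ds,\qquad y\in v^\perp .$$
A finite set of directions *certifies* a bounded set $E$ if $1_E$ is the only density that has the radiographs of $1_E$ in these directions.

In cylindrical coordinates, let $\mathcal D_M$ be the family of all unions of cells
$$\{i\le r<i+1,\ j\le z<j+1\},\qquad 0\le i<M,\quad -M\le j<M .$$
These are the $M\times 2M$ binary arrays of [3].

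The blur in [3] is a convolution with a compactly supported kernel $\mathcal K$ of integral one. The Fourier transform of $\mathcal K$ is analytic and nonzero, so the blur is injective on $L^1$. It therefore has no effect on certification.

Our counterexamples will be densities. The following known fact (see [9, 11]) turns them into binary objects.

**Lemma 2.1.** *If a compactly supported density $u\ne1_E$ has the radiographs of $1_E$ in directions $v_1,\dots,v_n$, then so does an indicator function different from $1_E$.*

*Proof.* The densities with these radiographs and with support in a large ball form a convex, weak-\* compact set. By the Krein–Milman theorem it has at least two extreme points. It remains to see that extreme points are binary.

Suppose that a member $u'$ of this set satisfies $\varepsilon\le u'\le1-\varepsilon$ on a set $Z$ of positive measure. Choose small vectors $y_j$ parallel to $v_j$ whose subset sums $y_A=\sum_{j\in A}y_j$ are distinct. Then $\bigcap_A(Z-y_A)$ has positive measure. Let $Z'$ be a subset of it with positive measure and small diameter. The function
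$$\sum_{A\subset\{1,\dots,n\}}(-1)^{|A|}1_{Z'+y_A}\tag{1}$$
is nonzero, and its $n$ radiographs vanish. We may add $\pm\varepsilon$ times this function to $u'$, so $u'$ is not extreme. □

### 2.2. A plane formulation

Let $\mathcal E_M$ be the family of bounded radial sets $E\subset\mathbb R^2$ whose indicator changes value exactly at radii $\rho_1<\dots<\rho_k\le M$ satisfying
$$\rho_i-\rho_{i-1}\ge1\qquad(\rho_0=0).$$
The radii need not be integers. We put $\rho_{k+1}=\infty$ and $d(x)=\min_{1\le i\le k}\big||x|-\rho_i\big|$.

Every horizontal slice of an object of $\mathcal D_M$ belongs to $\mathcal E_M$. By Fubini's theorem, horizontal directions that certify all of $\mathcal E_M$ also certify all of $\mathcal D_M$.

Write $\omega_\theta=(\cos\theta,\sin\theta)$, and let $P_\theta u(t)$ be the integral of $u$ over the line $x\cdot\omega_\theta=t$. The angles $\theta$ and $\theta+\pi$ give the same view. Accordingly, *all our sets of angles are finite and invariant under* $\theta\mapsto\theta+\pi$. Their *gaps* are the distances between consecutive elements. The set of $n$ equally spaced views is $\Theta_n=\{j\pi/n:0\le j<2n\}$.

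A *ridge sum* on $\Theta$ is a function $F(x)=\sum_{\theta\in\Theta}g_\theta(x\cdot\omega_\theta)$, and the $g_\theta$ are its *profiles*. Given $E\in\mathcal E_M$ and a density $u$, set
$$f=u-1_E,\qquad \sigma=1-2\cdot1_E,\qquad \delta=\max_{\theta\in\Theta}\|P_\theta f\|_{L^1}.$$
We denote by $\sigma_i$ the value of $\sigma$ on $\{\rho_i<|x|<\rho_{i+1}\}$. The constraint $0\le u\le1$ and Fubini's theorem give
$$\sigma f=|f|,\qquad \int \sigma F\,|f|\,dx=\sum_{\theta\in\Theta}\int g_\theta\,P_\theta f\,dt .\tag{2}$$
The second identity holds for bounded profiles, and for locally bounded ones if $f$ has compact support. We therefore look for ridge sums with the sign of $\sigma$.

## 3. An exact relaxation

### 3.1. Uniqueness and stability

**Theorem 3.1.** *Assume that the gaps of $\Theta$ are at most $1/(30\sqrt M)$. Then $\Theta$ certifies every $E\in\mathcal E_M$. Moreover, every density $u$ supported in $\{|x|\le2M\}$ satisfies*
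$$\|u-1_E\|_{L^1}\le e^{CM}\,\delta^{1/2}.\tag{3}$$

With the observations of Section 2, this gives the following consequence.

**Corollary 3.2.** *Let $V$ be a finite set of horizontal directions whose angles satisfy the assumption of Theorem 3.1, and let $E\in\mathcal D_M$. Then $1_E$ is the unique solution of the convex problem*
$$\min\Big\{\sum_{v\in V}\|\mathcal K*X_vu-\mathcal K*X_v1_E\|_{L^2}^2\ \Big|\ u\in L^1(\mathbb R^3),\ 0\le u\le1\Big\}.$$

### 3.2. Proof of Theorem 3.1

We first construct a ridge sum that changes sign on one circle and vanishes slightly inside it. We then show how to make a given ridge sum vanish on that circle without altering it further inside. An induction on the interfaces combines the two constructions.

For three consecutive angles $\theta_1<\theta_2<\theta_3$ we write $\omega_j=\omega_{\theta_j}$ and
$$w_1=\theta_3-\theta_2,\quad w_3=\theta_2-\theta_1,\quad w_2=w_1+w_3,\quad \kappa=2\sin w_1\sin w_2\sin w_3 .$$
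For a continuous function $g$ on $[-1,1]$, define
$$(T_wg)(\cos a)=\int_{a-w}^{a+w}g(\cos y)\,dy\qquad(0\le a\le\pi),$$
$$R[g](x)=T_{w_1}g(x\cdot\omega_1)+T_{w_3}g(x\cdot\omega_3)-T_{w_2}g(x\cdot\omega_2).$$

**Lemma 3.3.** *Let $S$ have gaps at most $h\le1/10$, and let $\Pi=\{x:x\cdot\omega_\theta\le1\text{ for all }\theta\in S\}$. Take three consecutive angles of $S$, and $g(t)=(t-\cos8h)_+^2$. Then the profiles of $R[g]$ vanish for $t\le\cos10h$, and*
$$R[g](x)=\kappa\,\chi(x)\,(|x|^2-1)\quad\text{on }\Pi,\qquad\text{with } 0\le\chi\le1 .$$
*Moreover, $\chi(x)=1$ if $|x|\ge\cos5h$ and the angle between $x$ and $\omega_2$ is at most $h/2$.*

*Proof.* The statement on the profiles follows from $w_j\le2h$.

We first compute $R$ on quadratic polynomials. We have
$$T_w1=2w,\qquad T_wt=2t\sin w,\qquad T_wt^2=w+\tfrac12(2t^2-1)\sin2w .$$
For $m=1,2$ we also have
$$\sin(mw_1)e^{im\theta_1}+\sin(mw_3)e^{im\theta_3}=\sin(mw_2)e^{im\theta_2}.$$
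In polar coordinates, $2(x\cdot\omega_j)^2-1=r^2-1+r^2\cos2(\varphi-\theta_j)$. Since $\sin2w_1+\sin2w_3-\sin2w_2=2\kappa$, we obtain
$$R[1]=R[t]=0,\qquad R[t^2]=\kappa(|x|^2-1).\tag{4}$$

Fix $x\in\Pi\setminus\{0\}$, so that $|x|\le1/\cos(h/2)$. Let $\psi_j$ be the angle between $x$ and $\omega_j$. Put $a_j=\arccos(x\cdot\omega_j)$ and $I_j=[a_j-w_j,a_j+w_j]$. The relation $\cos a_j=|x|\cos\psi_j$ gives
$$\begin{aligned}\psi_j&\le a_j+h/2&&\text{if }a_j\le\pi/2,\\ a_j&\le\psi_j+\beta&&\text{if }|x|\ge\cos\beta,\ \beta\ge0,\ \psi_j+\beta\le\pi/2 .\end{aligned}\tag{5}$$
If all three intervals lie in $[-8h,8h]$, then $g$ acts as a monic quadratic, and (4) gives $\chi(x)=1$. By (5), this happens when $|x|\ge\cos5h$ and $\psi_2\le h/2$, because then $a_j+w_j\le h/2+w_2+5h<8h$.

For general $x$ there are three cases.

*Some $a_j<w_j$.* Then $|x|\ge\cos2h$, and (5) gives, for every $l$,
$$a_l+w_l\le w_j+|\theta_l-\theta_j|+w_l+\tfrac52h\le2w_2+\tfrac52h<8h .$$
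So $\chi(x)=1$.

*Some $a_j>\pi-w_j$.* The previous case, applied to $-x$, puts all three intervals in $[\pi-8h,\pi+8h]$. So we may take $\chi(x)=0$.

*All three intervals lie in $[0,\pi]$.* We use the cut criterion of Karlin and Novikoff [10]. Put $m=1_{I_1}+1_{I_3}-1_{I_2}$, so that $R[q](x)=\int_0^\pi m(y)q(\cos y)\,dy$ for every $q$. There are an interval $J$ and a sign $\varepsilon$ such that $\varepsilon m\le0$ on $J$ and $\varepsilon m\ge0$ off $J$. Indeed, if $I_1$ and $I_3$ are disjoint, take $J=I_2$ and $\varepsilon=1$. Otherwise take $J=I_1\cup I_3$ and $\varepsilon=-1$.

Let $q$ be convex, and let $\ell$ be the affine function that agrees with $q$ at the ends of $\cos J$. Then $\varepsilon m\,(q-\ell)\circ\cos\ge0$, so (4) gives $\varepsilon R[q](x)\ge0$. Both $g$ and $t^2-g$ are convex. Hence
$$0\le\varepsilon R[g](x)\le\varepsilon\kappa(|x|^2-1),$$
which is the assertion. □

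In the next two lemmas we assume that
$$\rho\ge1,\qquad h=\frac1{10\sqrt\rho},\qquad\text{the gaps of $S$ lie in }[h/3,h].\tag{6}$$
If $|x|\ge\rho/2$, the angles $\theta$ for which $x\cdot\omega_\theta$ lies in a given interval of length one form at most two arcs, each of length at most $C/\sqrt\rho$. Consequently,
$$\#\{\theta\in S:\ t\le x\cdot\omega_\theta\le t+1\}\le C\qquad(t\in\mathbb R,\ |x|\ge\rho/2).\tag{7}$$

**Lemma 3.4.** *Under (6) there is a ridge sum $\Phi$ on $S$ whose profiles are $C$-Lipschitz and vanish for $t\le\rho-\frac12$, such that*
$$(|x|-\rho)\,\Phi(x)\ge0\ \text{ on }\mathbb R^2,\qquad |\Phi(x)|\ge\big||x|-\rho\big|\ \text{ for }|x|\ge\rho\cos5h .$$

*Proof.* Sum the functions $\rho\kappa^{-1}R[g](x/\rho)$ of Lemma 3.3 over all consecutive triples. This defines the profiles on $[-\rho,\rho]$. They vanish for $t\le\rho-\frac12$, since $\rho\cos10h\ge\rho-\frac12$, and we extend them by zero to the left. On $\rho\Pi$ the sum equals $(\sum\chi)(|x|^2-\rho^2)/\rho$, so both inequalities hold there.

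We have $\kappa\ge ch^3$ and
$$|(T_wg)'(\cos a)|=\frac{|g(\cos(a-w))-g(\cos(a+w))|}{\sin a}\le2\sin w\,\max_{[-1,1]}|g'|\le Ch^3 .$$
The profiles are therefore $C$-Lipschitz.

Extend each profile to $t>\rho$ with a constant slope $L$. At a point outside $\rho\Pi$, the nearest direction contributes at least $L\cos(h/2)$ to the radial derivative of $\Phi$. Negative contributions come only from angles with $x\cdot\omega_\theta\in[\rho-\frac12,\rho]$, and their sum is bounded by (7). For a large absolute constant $L$, the radial derivative is thus at least one outside $\rho\Pi$. This extends both inequalities to the whole plane. □

**Lemma 3.5.** *Assume (6). Let $G$ be a ridge sum on $S$ with locally Lipschitz profiles that vanish for $t\le0$ and satisfy $|g_\theta'(t)|\le\Lambda e^{t-\rho}$. Then there is a ridge sum $\widetilde G$ on $S$, with Lipschitz profiles, such that*

*i) $\widetilde g_\theta=g_\theta$ for $t\le\rho\cos5h$, and $|\widetilde g_\theta'(t)|\le C\Lambda e^{t-\rho}$;*

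*ii) $|\widetilde G(x)|\le C_1\Lambda\,\big||x|-\rho\big|$ for $|x|\ge\rho/2$, where $C_1$ is an absolute constant.*

*Proof.* On the circle $|x|=\rho$, let $B_\theta(a)$ be the indicator of the arc $|\varphi-\theta|<a$. The restriction of $G$ to this circle is
$$\sum_{\theta\in S}\int_0^{\pi/2}p_\theta(a)B_\theta(a)\,da,\qquad p_\theta(a)=\rho\sin a\;g_\theta'(\rho\cos a).\tag{8}$$
For three consecutive angles and $5h<a\le\pi/2$, we have almost everywhere
$$\begin{aligned}B_{\theta_2}(a)={}&B_{\theta_2}(a-2w_2)+B_{\theta_1}(a-w_3)-B_{\theta_1}(a-w_2-w_1)\\&+B_{\theta_3}(a-w_1)-B_{\theta_3}(a-w_2-w_3).\end{aligned}\tag{9}$$
To check this, take $\theta_2=0$. The right endpoints of the five arcs are $a-2w_2$, $a-2w_3$, $a-2w_2$, $a$ and $a-2w_3$, with signs $+,+,-,+,-$. Only the endpoint $a$ survives. In the same way, only $-a$ survives among the left endpoints.

All half-widths on the right of (9) lie in $[a-4h,a-h/3]$. Divide $(5h,\pi/2]$ into layers
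$$L_m=\big(5h+(m-1)h/3,\ 5h+mh/3\big]\cap(0,\pi/2],\qquad m\ge1,$$
and let $s_m$ be the essential supremum of the $|p_\theta|$ on $L_m$. Since $\rho h^2=1/100$,
$$s_m\le C\Lambda\rho h\,m\,e^{-cm^2}.$$

Use (9) to eliminate the layers from (8), beginning with the last one. Each substitution translates the variable $a$. When one layer is eliminated, a given pair $(\theta,a)$ receives at most five contributions: one from $\theta$ and two from each neighbour. If $s_m^*$ is the supremum on $L_m$ just before its elimination, then
$$s_m^*\le s_m+5\sum_{l>m}s_l^*,\qquad\text{hence}\qquad\sum_ms_m^*\le\sum_m6^{m-1}s_m\le C\Lambda\rho h .$$
At the end, (8) has become $\sum_\theta\int_0^{5h}q_\theta(a)B_\theta(a)\,da$. Nothing has been added on $(0,h]$, so $|q_\theta(a)|\le C\Lambda\rho\sin a$ on all of $(0,5h]$.

Set
$$\widetilde g_\theta(\rho\cos a)=g_\theta(\rho\cos a)-\int_a^{5h}q_\theta\qquad(0\le a\le5h).$$
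Keep $\widetilde g_\theta=g_\theta$ for smaller $t$, and take $\widetilde g_\theta$ constant for $t\ge\rho$. Then i) holds, and $\widetilde G$ vanishes on the circle. For $|x|\ge\rho/2$, (7) bounds its radial derivative by $C\Lambda\sum_{l\ge0}e^{-l}$. This gives ii). □

We can now prove the theorem. Put $h_i=1/(10\sqrt{\rho_i})$ and $S_0=\emptyset$. Working modulo $\pi$, let $S_i$ be a maximal $(h_i/3)$-separated subset of $\Theta$ containing $S_{i-1}$. The gaps of $\Theta$ are at most $h_i/3$, so by maximality those of $S_i$ are at most $h_i$. Thus (6) holds for $\rho_i$ and $S_i$. Let $\Phi_i$ be given by Lemma 3.4.

Starting from $F_0=0$, we construct ridge sums $F_i$ on $S_i$ whose profiles vanish for $t\le0$ and satisfy
$$|g_\theta'(t)|\le C_2^{\,i}e^t.\tag{10}$$
Apply Lemma 3.5 to $F_{i-1}$ with $\rho=\rho_i$ and $\Lambda=C_2^{\,i-1}e^{\rho_i}$, and set
$$F_i=\widetilde F_{i-1}+\sigma_i(C_1+1)\Lambda\,\Phi_i .$$
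Then (10) holds for a large absolute constant $C_2\ge1$. The sign of $F_i$ is controlled as follows.

- For $|x|\le\rho_i-\frac12$, we have $F_i=F_{i-1}$.
- For $\rho_i-\frac12\le|x|\le\rho_i\cos5h_i$, we have $\widetilde F_{i-1}=F_{i-1}$ and $\Phi_i\le0$. Hence $\sigma_{i-1}F_i\ge\sigma_{i-1}F_{i-1}$.
- For $|x|\ge\rho_i\cos5h_i$, the term $\Phi_i$ dominates. So $F_i$ has the sign of $\sigma_i(|x|-\rho_i)$, and $|F_i|\ge\big||x|-\rho_i\big|$.

By induction, $F=F_k$ satisfies $\sigma F\ge0$ everywhere and $\sigma F\ge d$ for $|x|\ge\rho_1$. Since $k\le M$ and $\#S_k\le C\sqrt M$, (2) and (10) give
$$\int_{|x|\ge\rho_1}d\,|f|\,dx\le e^{CM}\delta .$$
For $t>0$, the set $\{d<t,\ |x|\le2M\}$ has area at most $4\pi M^2t$. Therefore
$$\int_{|x|\ge\rho_1}|f|\le\inf_{t>0}\big(4\pi M^2t+e^{CM}\delta/t\big)\le e^{CM}\delta^{1/2}.$$
On $\{|x|<\rho_1\}$ the function $f$ has one sign, and $|\int f|\le\delta$. Thus
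$$\int_{|x|<\rho_1}|f|\le\delta+\int_{|x|\ge\rho_1}|f|.$$
As $\delta\le4\pi M^2$, this proves (3).

Finally, a density with the radiographs of $1_E$ vanishes wherever some $x\cdot\omega_\theta$ exceeds $M$. It is therefore supported in $\{|x|\le2M\}$, and (3) applies with $\delta=0$. □

## 4. The number of radiographs

### 4.1. Equally spaced directions

Set
$$\nu(M)=\frac{\pi}{\arccos(1-1/M)}\sim\pi\sqrt{M/2}.$$

**Theorem 4.1.** *i) If $n\ge2\nu(M)$, then $\Theta_n$ certifies every object of $\mathcal E_M$ and of $\mathcal D_M$.*

*ii) If $n<\nu(M)$, some object of $\mathcal D_M$ has the same $n$ radiographs as a different binary object.*

*Proof.* Put $h=\pi/n$.

*i)* The assumption gives $n\ge4$ and $\cos2h\ge1-1/M$. Define
$$g(\cos a)=(h-a)_+-\tfrac14(2h-a)_+\qquad(0\le a\le\pi),$$
with $g=0$ on $(-\infty,-1)$ and $g=2\pi$ on $(1,\infty)$. Let $G(x)=\sum_{\theta\in\Theta_n}g(x\cdot\omega_\theta)$. We claim that
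$$G=0\ \text{ for }|x|\le\cos2h,\qquad G\le0\ \text{ for }|x|<1,\qquad G>0\ \text{ for }|x|>1.\tag{11}$$

The first assertion is clear. If some $x\cdot\omega_\theta>1$, then $G(x)\ge2\pi-nh>0$, because $g\ge-h/2$.

Otherwise put $r=|x|$ and order the angles between $x$ and the $\omega_\theta$. For some $s\in[0,h/2]$ they are
$$(\psi_1,\psi_2,\dots)=(s,\ h-s,\ h+s,\ 2h-s,\ 2h+s,\ 3h-s,\dots).$$
Let $a_j=\arccos(r\cos\psi_j)$. Then $G=\Sigma_1-\frac14\Sigma_2$, where $\Sigma_m=\sum_j(mh-a_j)_+$. The function $\arccos(r\cos\psi)-\psi$ vanishes at $\pi/2$. Differentiation shows that it is decreasing if $r<1$ and increasing if $r>1$.

Suppose $r<1$. If $a_1\ge h$, then $\Sigma_1=0$ and $G\le0$. If $a_1<h$, put $e=a_1-\psi_1$. We have $0\le a_j-\psi_j\le e$ for $j\le4$. Hence $\Sigma_1\le h-e$ and $\Sigma_2\ge4h-4e$, and again $G\le0$.

Suppose $r>1$. The numbers $e_j=\psi_j-a_j$ are nonincreasing, and $0<e_2\le e_1\le h/2$. In particular $a_j\ge2h$ for $j\ge6$. It follows that
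$$\Sigma_1\ge h+e_1+e_2,\qquad\Sigma_2\le4h+e_1+4e_2 .$$
So $G\ge\frac34e_1>0$, and (11) is proved.

Now let $E\in\mathcal E_M$, and let $f=u-1_E$ have zero radiographs. Suppose that $f=0$ for $|x|>\rho_{i+1}$, which is vacuous for $i=k$. Since $\rho_{i-1}\le\rho_i-1\le\rho_i\cos2h$, (11) shows that $\sigma_if(x)G(x/\rho_i)\ge0$. The integral of this function is zero, so $f=0$ for $|x|>\rho_i$. By descending induction, $f$ vanishes outside the central disc. There it has one sign and zero integral, so $f=0$.

*ii)* Identify the plane with $\mathbb C$, and consider the classical alternating measure on a regular polygon (see [8]):
$$\mu=\sum_{j=0}^{2n-1}(-1)^j\delta_{e^{i(j+1/2)h}}.$$
For $\theta\in\Theta_n$, the reflection in $\mathbb R\omega_\theta$ changes $\mu$ into $-\mu$. So the projections of $\mu$ vanish, and hence so do those of $\mu*\mu$.

The sign of $\mu*\mu$ depends only on the radius. Indeed, two vertices at cyclic distance $m\in\{0,\dots,n\}$ contribute an atom of sign $(-1)^m$ at radius $2\cos(mh/2)$. Dilate $\mu*\mu$ so that these radii become $R_m=R\cos(mh/2)$. Here $R$ is slightly larger than $M$, and is chosen so that no nonzero $R_m$ is an integer.

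We check that each interval $(R_{m+1},R_m)$ contains an integer of $[1,M]$. The lengths of these intervals increase with $m$, and the first one contains $M$.

For $n\ge2$, the assumption $M(1-\cos h)>1$ gives $R_2<M-1$. So the second interval contains $M-1$, unless $R_1<M-1$. In that case the first interval, and hence the second, has length greater than one.

For $n\ge3$, put $b=\cos(h/2)\ge\sqrt3/2$. Then
$$(\cos h-\cos\tfrac32h)-(1-\cos h)=(4b^2-3)(1-b)\ge0 ,$$
so all later intervals have length greater than one.

Choose one such integer in each interval, and let $E$ be the plane set with these interfaces. The positive atoms lie outside $\overline E$ and the negative ones lie in its interior. Spread each atom uniformly on a small disc of a common radius, and add a small positive multiple of the result to $1_E$. This gives a different density with the same radiographs. Take the product with $[0,1)$ and apply Lemma 2.1. □

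### 4.2. Arbitrary directions

**Theorem 4.2.** *For every $M$ there is an object $E\in\mathcal D_M$ with the following property. If $128\,n^2\log^2(4n)\le M$, then for any $n$ directions in $\mathbb R^3$ a different binary object has the same radiographs as $E$.*

*Proof.* Let $E$ consist of the cells whose centre $(r,z)$ makes $\lfloor\frac14\sqrt{r^2+z^2}\rfloor$ even. We use the switching construction (1), which goes back to Lorentz [13].

Let $v_1,\dots,v_n$ be the directions. If $e$ is uniformly distributed on the unit sphere, then each $|e\cdot v_j|$ is uniform on $[0,1]$. The probability that one of these numbers is below $1/(4n)$ is at most $1/4$. The sum of the reciprocals of those that are at least $1/(4n)$ has mean $n\log(4n)$. By Markov's inequality, there is a unit vector $e$ such that
$$\sum_j|e\cdot v_j|^{-1}\le2n\log(4n).$$

Put $y_j=4v_j/(e\cdot v_j)$ and $L=\sum_j|y_j|$. Then $L\ge4$ and $L^2\le M/2$, so $M\ge32$ and $L\le M/8$. Choose an integer $m$ with $M/4\le4m+2\le M/2$. For $A\subset\{1,\dots,n\}$, set
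$$x_A=(4m+2)e+\sum_{j\in A}y_j .$$
The component of $x_A$ along $e$ is $4(m+|A|)+2$, and its orthogonal component has length at most $L$. Hence
$$0\le|x_A|-4(m+|A|)-2\le2L^2/M\le1,\qquad |x_A|\le5M/8.$$
In the $(r,z)$ plane, each point is within $\sqrt2/2$ of the centre of its cell. So a small ball $Z+x_A$ lies in $E$ when $m+|A|$ is even, and is disjoint from $E$ otherwise. The function
$$1_E-2^{-n}\sum_A(-1)^{m+|A|}1_{Z+x_A}$$
is therefore a density different from $1_E$, with the same radiographs. Lemma 2.1 ends the proof. □

## 5. The effect of noise

### 5.1. The stability constant

Let $K(M,n)\in[0,\infty]$ be the best constant in the inequality
$$\|u-1_E\|_{L^1}\le K\max_{\theta\in\Theta_n}\|P_\theta(u-1_E)\|_{L^1}^{1/2},$$
taken over all $E\in\mathcal E_M$ and all densities $u$ supported in $\{|x|\le2M\}$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that*

*i) $K(M,n)\le e^{CM}$ if $n\ge30\pi\sqrt M$;*

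*ii) $K(M,n)\ge e^{cM^2/n^2}$ if $\sqrt M\le n\le cM$;*

*iii) $K(M,n)\le CM^{3/2}$ if $n\ge CM$.*

In particular, if $n/\sqrt M$ stays bounded and at least $30\pi$ as $M\to\infty$, then $\log K$ has the exact order $M$. So the exponential factor in (3) cannot be avoided. Moreover, for fixed $\alpha>0$ and large $M$, the bound $K\le M^\alpha$ forces $n\ge c_\alpha M/\sqrt{\log M}$. This includes the case $n<\sqrt M$, since replacing $n$ by a multiple cannot increase $K$.

### 5.2. Proof of Theorem 5.1

Assertion i) is contained in Theorem 3.1.

*Proof of ii).* We superpose homogeneous functions with zero radiographs. Throughout, $\eta>0$ is a small absolute constant, and $n/M$ is small in terms of $\eta$. In particular, $M$ is large.

*Step 1: homogeneous functions.* Let $\operatorname{Re}\zeta>0$ and let $m$ be even. For $t\ne0$, the integral of $r^{-\zeta-1}\cos m\varphi$ over the line $x\cdot\omega_\theta=t$ converges absolutely and equals
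$$|t|^{-\zeta}\cos(m\theta)\,c_m,\qquad c_m=\int_{-\pi/2}^{\pi/2}(\cos\psi)^{\zeta-1}\cos m\psi\,d\psi .$$
Integrating the derivative of $(\cos\psi)^\zeta\sin(m+1)\psi$ gives $(\zeta+m+1)c_{m+2}=(\zeta-m-1)c_m$. Therefore
$$r^{-\zeta-1}(1+a_1\cos2n\varphi+a_2\cos4n\varphi)$$
has zero radiographs on $\Theta_n$, for $t\neq0$, whenever
$$1+a_1\lambda_1(\zeta)+a_2\lambda_2(\zeta)=0,\qquad\text{where }\ \lambda_j(\zeta)=\prod_{l=0}^{jn-1}\frac{\zeta-2l-1}{\zeta+2l+1}.\tag{12}$$

*Step 2: choice of a frequency.* For $\Omega>0$ we have $\lambda_j(i\Omega)=e^{i\tau_j(\Omega)}$, where
$$\tau_j(\Omega)=2\sum_{l<jn}\arctan\frac{2l+1}\Omega .$$
Put $\beta=4\tau_1-\tau_2$. Using $\sum_{l<N}(2l+1)=N^2$ and $\sum_{l<N}(2l+1)^3=2N^4-N^2$, Taylor's formula gives
$$-\tau_j'=\frac{2j^2n^2}{\Omega^2}\Big(1+O\Big(\frac{n^2}{\Omega^2}\Big)\Big),\qquad\beta=\frac{16n^4}{\Omega^3}\Big(1+O\Big(\frac{n^2}{\Omega^2}\Big)\Big).$$

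For a suitable $c_\eta>0$, there is $\Omega_*\in[c_\eta M,M/20]$ at which $\beta$ is within $\eta$ of $2\pi\mathbb Z$. Indeed, if $\beta(M/20)\le\eta$, we take $\Omega_*=M/20$. Otherwise $\beta$ varies by more than $2\pi$ on this interval, provided $c_\eta$ is small.

Since $n^2\ge M$, the function $\tau_1$ decreases by more than $2\pi$ on $[\Omega_*,2\Omega_*]$. Let $\Omega$ be the first point of this interval at which $\tau_1\equiv\pi/6\pmod{2\pi}$. As $|\beta'|\le C(n/\Omega_*)^2|\tau_1'|$, the function $\beta$ has moved by at most $\eta$ up to that point. Thus
$$c_\eta M\le\Omega\le M/10,\qquad\lambda_1(i\Omega)=e^{i\pi/6},\qquad\lambda_2(i\Omega)=e^{2i\pi/3}+O(\eta).$$

*Step 3: a positive angular weight.* Put $A=\eta\Omega^2/n^2$. This number is large, and $A\le\eta\Omega/10$. For $|\zeta-i\Omega|\le\Omega/2$, the product in (12) gives $|\lambda_j'/\lambda_j|\le8j^2n^2/\Omega^2$. Hence
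$$\ell_j(z):=\lambda_j(i\Omega+\tfrac12+z)=\lambda_j(i\Omega)+O(\eta)\qquad(|z|\le5A).$$
Define $a_1(z)$ and $a_2(z)$ by
$$1+a_1\ell_1(z)+a_2\ell_2(z)=0,\qquad1+a_1\overline{\ell_1(\bar z)}+a_2\overline{\ell_2(\bar z)}=0 .$$
The numbers $e^{i\pi/6}$ and $e^{2i\pi/3}$ are orthogonal, and
$$1-\tfrac{\sqrt3}2e^{i\pi/6}+\tfrac12e^{2i\pi/3}=0.$$
So the system is nonsingular, and its solution is holomorphic and equal to $(-\frac{\sqrt3}2,\frac12)+O(\eta)$. By uniqueness, $a_j(\bar z)=\overline{a_j(z)}$. Since $1-\frac{\sqrt3}2\cos\psi+\frac12\cos2\psi\ge\frac5{16}$, the function
$$W(z,\varphi)=1+a_1(z)\cos2n\varphi+a_2(z)\cos4n\varphi$$
satisfies $\operatorname{Re}W\ge\frac14$ and $|W|\le3$ for $|z|\le5A$.

*Step 4: localization.* Write $r=Me^{v-1}$, and set
$$b(v,\varphi)=\frac1i\int_{-4Ai}^{4Ai}e^{z^2/(4A)-zv}\,W(z,\varphi)\,dz,\qquad f^*=e^{-3v/2}\cos(\Omega v)\,b(v,\varphi).$$
The symmetry of $W$ makes $b$ real. So $f^*$ is the real part of a superposition of the functions of Step 1 with $\operatorname{Re}\zeta=\frac12$. Its radiographs on $\Theta_n$ vanish for $t\ne0$.

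For $|v|\le1$, move the vertical segment to $\operatorname{Re}z=2Av$. The two horizontal segments contribute $O(Ae^{-4A})$, so
$$b=e^{-Av^2}\int_{-4A}^{4A}e^{-y^2/(4A)}\operatorname{Re}W(2Av+iy,\varphi)\,dy+O(Ae^{-4A}).$$
For $|v|\ge1$, move it instead to $\operatorname{Re}z=2A\operatorname{sign}v$. We obtain
$$c\sqrt A\,e^{-Av^2}\le b\le C\sqrt A\quad(|v|\le1),\qquad|b|\le C\sqrt A\,e^{-A}\quad(|v|\ge1).\tag{13}$$

Let $f_0=f^*1_{\{|v|\le1\}}$. By (13), $\|f_0\|_{L^1}\ge cM^2$ and $\|f_0\|_\infty\le C\sqrt A$. The radiographs of $f_0$ vanish for $|t|>M$. For $0<|t|\le M$ they are opposite to those of $f^*-f_0$, which (13) bounds by $C\sqrt Ae^{-A}M^{3/2}|t|^{-1/2}$. Hence
$$\|P_\theta f_0\|_{L^1}\le CM^2\sqrt A\,e^{-A}\qquad(\theta\in\Theta_n).$$

Let $E$ have its interfaces at the zeros of $\cos(\Omega v)$ in $|v|<1$. These radii lie in $[Me^{-2},M]$ and are at least $\pi Me^{-2}/\Omega>1$ apart, so $E\in\mathcal E_M$. Since $b>0$ on the annulus, one of the two functions
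$$u=1_E\pm f_0/\|f_0\|_{L^1}$$
is a density. It satisfies $\|u-1_E\|_{L^1}=1$ and $\delta\le C\sqrt Ae^{-A}\le e^{-A/2}$. As $A\ge\eta c_\eta^2M^2/n^2$, this proves ii).

*Proof of iii).* Choose an even function $q_0$ with $\|q_0\|_{C^2(\mathbb R)}\le C$ that vanishes at the $\rho_i$ and satisfies $\sigma q_0(|x|)\ge\min(d,1)$. Choose also even bumps $b_i$, with disjoint supports and bounded $C^2$ norms, such that $b_i(\rho_i)=1$.

For an even function $q$, convolve $\vartheta\mapsto q(4M\cos\vartheta)$ with a Jackson kernel. This gives an even polynomial $Jq$ of degree less than $2n$, depending linearly on $q$, with
$$\|Jq-q\|_{C^1[-2M,2M]}\le C\frac Mn\|q\|_{C^2}.$$
The map $(\gamma_i)\mapsto\big(J(\sum_i\gamma_ib_i)(\rho_j)\big)_j$ differs from the identity by $O(M/n)$ in the maximum norm. If $n\ge CM$, we can therefore find $\gamma_i=O(M/n)$ such that $p=J(q_0+\sum\gamma_ib_i)$ vanishes at all the $\rho_i$. We then also have $\|p-q_0\|_{C^1[-2M,2M]}\le\frac12$. It follows that
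$$\sigma p(|x|)\ge\tfrac12\min(d,1)\qquad(|x|\le2M).$$

Set $g(t)=p(0)+t\int_0^{\pi/2}p'(t\sin\psi)\,d\psi$, so that $|g|\le CM$ on $[-2M,2M]$. A check on even monomials of degree less than $2n$ shows that
$$p(|x|)=\frac1{2\pi}\int_0^{2\pi}g(x\cdot\omega_\theta)\,d\theta=\frac1{2n}\sum_{\theta\in\Theta_n}g(x\cdot\omega_\theta).$$
By (2), $\int\min(d,1)|f|\le CM\delta$. Hence $\|f\|_{L^1}\le4\pi M^2t+CM\delta/t$ for $0<t\le1$. If $\delta\le M$, optimizing in $t$ gives iii). If $\delta>M$, it follows from $\|f\|_{L^1}\le4\pi M^2$. □

**Remark 5.2.** Two gaps remain. We do not know whether the logarithm in Theorem 4.2 can be removed. For $\sqrt M\ll n\ll M$, Theorem 5.1 only places $\log K(M,n)$ between $cM^2/n^2$ and $CM$. Note also that the objects used for ii) belong to $\mathcal E_M$, but their radii are in general not integers.

## References

[1] I. Abraham, R. Abraham, M. Bergounioux: An active curve approach for tomographic reconstruction of binary radially symmetric objects, in: Numerical Mathematics and Advanced Applications, Springer, Berlin (2008) 663–670.

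[2] R. Abraham, M. Bergounioux, E. Trélat: A penalization approach for tomographic reconstruction of binary axially symmetric objects, Appl. Math. Optim. 58 (2008) 345–371.

[3] M. Bergounioux, M. Haddou: A new relaxation method for a discrete image restoration problem, J. Convex Analysis 17 (2010) 861–883.

[4] A. Cholaquidis, R. Fraiman, M. Hernández-Banadik, S. Nagy: Estimating axial symmetry using random projections, arXiv:2512.21417 (2025).

[5] R. A. Crowther, D. J. DeRosier, A. Klug: The reconstruction of a three-dimensional structure from projections and its application to electron microscopy, Proc. R. Soc. Lond. A 317 (1970) 319–340.

[6] P. C. Fishburn, J. C. Lagarias, J. A. Reeds, L. A. Shepp: Sets uniquely determined by projections on axes I. Continuous case, SIAM J. Appl. Math. 50 (1990) 288–306.

[7] R. J. Gardner: Sets determined by finitely many X-rays, Geom. Dedicata 43 (1992) 1–16.

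[8] R. J. Gardner, P. McMullen: On Hammer's X-ray problem, J. London Math. Soc. (2) 21 (1980) 171–175.

[9] S. Gutmann, J. H. B. Kemperman, J. A. Reeds, L. A. Shepp: Existence of probability measures with given marginals, Ann. Probab. 19 (1991) 1781–1797.

[10] S. Karlin, A. Novikoff: Generalized convex inequalities, Pacific J. Math. 13 (1963) 1251–1279.

[11] J. H. B. Kemperman: On sets that are uniquely determined by a restricted set of integrals, Trans. Amer. Math. Soc. 322 (1990) 417–458.

[12] B. F. Logan, L. A. Shepp: Optimal reconstruction of a function from its projections, Duke Math. J. 42 (1975) 645–659.

[13] G. G. Lorentz: A problem of plane measure, Amer. J. Math. 71 (1949) 417–426.

[14] K. T. Smith, D. C. Solmon, S. L. Wagner: Practical and mathematical aspects of the problem of reconstructing objects from radiographs, Bull. Amer. Math. Soc. 83 (1977) 1227–1270.

[15] L. Zhang, H. Schaeffer: Stability and error estimates of BV solutions to the Abel inverse problem, arXiv:1806.09451 (2018).
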